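# Dictatorship and a Tight Two-Thirds Bound for Temporary Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

In the temporary exchange problem, each agent cares about the house she receives and about the tenant of her own house. Aziz and Lee showed that individual rationality, Pareto optimality and strategyproofness are incompatible in this model, but that top trading cycles works if all preferences are house-predominant or all are tenant-predominant. We determine how large the incompatibility is. Suppose that there are $n\ge 3$ agents and that each may report any preference of either predominant type. We prove that every deterministic, strategyproof and Pareto optimal mechanism has a dictator. Non-bossiness is not assumed, and Pareto optimality is needed only with respect to the responsive set extension. It follows that every such mechanism, at some profile, makes $\lfloor 2n/3\rfloor$ agents worse off than if they had stayed at home. We give a mechanism that attains this bound. We also show that the dictator can be avoided under strict preferences if a single agent is known to be house-predominant.

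## Introduction

In the housing market of Shapley and Scarf (1974) with strict preferences, the top trading cycles (TTC) mechanism is individually rational, Pareto optimal and strategyproof. When houses are only lent, an owner may also care about who moves into her house. Aziz and Lee (2018) called this setting the *temporary exchange problem*. It has also been studied as service exchange (Lesca and Todo 2018) and as a housing market with limited externalities (Klaus and Meo 2023).

Aziz and Lee proved that no mechanism for temporary exchange has all three properties. They also gave two kinds of positive results. First, TTC remains available if all agents care predominantly about houses, and its mirror image is available if all care predominantly about tenants. Second, individual rationality and a weaker form of efficiency, Pareto optimality with respect to the responsive set extension (RS-PO), can be achieved together in polynomial time.

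Later work has located the impossibility more precisely. Klaus (2025) showed that individual rationality, pair efficiency and strategyproofness are incompatible once both predominant types are allowed. Wang (2026) determined how far the egocentric domain, where the ranking of houses does not depend on the tenant, can be enlarged while these axioms remain compatible. All these results require individual rationality for every agent. They leave room for a strategyproof and efficient mechanism that protects all but one or two agents at every profile.

We therefore ask two questions. How many agents must lose from taking part? Does anything other than dictatorship become possible if individual rationality is dropped?

**Contributions.** We consider deterministic mechanisms for $n\ge3$ agents on any domain in which every agent may report every house-predominant and every tenant-predominant preference. This covers the union of the two domains on which TTC or its mirror image works, and it covers the unrestricted domain.

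We first show that every strategyproof and RS-PO mechanism has a dictator, that is, an agent who always receives a most preferred outcome. Thus, in the impossibility of Aziz and Lee, individual rationality can be weakened to non-dictatorship, Pareto optimality can be weakened to RS-PO, and preferences can be restricted to be predominant, all at once.

We then show that every such mechanism violates individual rationality for $\lfloor 2n/3\rfloor$ agents at a single profile. At that profile all reports are house-predominant, and the only individually rational allocation involves no trade. The bound is attained by a strategyproof and Pareto optimal mechanism, even with arbitrary weak preferences. Finally, we show that the dictatorship result fails if just one agent is restricted to one predominant type.

Dictatorship results in the tradition of Gibbard (1973) and Satterthwaite (1975) are known for neighbouring models, including multiple markets (Monte and Tumennasan 2015) and roommates (Root and Ahn 2020; Bade and Root 2023). These results assume group strategyproofness or non-bossiness, under which an agent cannot change the allocation without changing her own outcome. We assume neither. Our proof uses the option set method of Barberà and Peleg (1990) and, like that of Bade and Root, builds on the case of three agents. The main new step is Lemma 2. It implies that an agent who can obtain every outcome against *one* predominant profile can do so against every profile.

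## Temporary Exchange with Mixed Preferences

The set of agents is $N=\{1,\dots,n\}$. Each agent owns one house, which we name after its owner. An *allocation* is a permutation $p$ of $N$, where $p(i)$ is the house that $i$ receives. The *outcome* of $i$ is the pair $(p(i),p^{-1}(i))$, consisting of the house she receives and her tenant. If it is $(i,i)$, we say that $i$ *stays*. For $i\in S\subseteq N$, the outcomes of $i$ within $S$ are
$$O_i(S)=\{(i,i)\}\cup (S\setminus\{i\})^2 .$$

Each agent $i$ submits a *report* from a set $D_i$, and each report determines a weak order on $O_i(N)$. A *predominant* report consists of a strict order $\succ_i^H$ on the houses, a strict order $\succ_i^N$ on the agents as tenants, and one of two types.

- A *house-predominant* report compares outcomes by $\succ_i^H$, and uses $\succ_i^N$ as a tie-breaker when the houses are equal.
- A *tenant-predominant* report compares outcomes by $\succ_i^N$, and uses $\succ_i^H$ as a tie-breaker when the tenants are equal.

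Every outcome is ranked first by some report of each type. The domain $D_1\times\dots\times D_n$ is *mixed* if each $D_i$ contains all predominant reports. It may contain any other reports as well.

The model is symmetric under *reversal*, which replaces each allocation by its inverse and exchanges the roles of houses and tenants.

## Properties of Mechanisms

A *mechanism* $f$ maps each profile of reports to an allocation. It may distinguish reports that determine the same order on outcomes. Mechanisms that see only those orders are a special case.

An agent is *harmed* if she strictly prefers staying to her outcome. An allocation is *individually rational* if it harms nobody. It is *Pareto optimal* if no allocation is weakly better for every agent and strictly better for some agent.

At a profile of predominant reports, an allocation $p$ is *RS-PO* if there is no allocation $q\neq p$ with
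$$q(i)\succsim_i^H p(i)\quad\text{and}\quad q^{-1}(i)\succsim_i^N p^{-1}(i)\qquad\text{for all } i\in N.$$
A mechanism is RS-PO if it returns an RS-PO allocation at every predominant profile. Nothing is required at other profiles. Every Pareto optimal mechanism is RS-PO.

A mechanism is *strategyproof* if no agent can obtain a strictly better outcome by changing her report. Given the reports of the others, an agent's *menu* is the set of outcomes she can obtain with some report. Strategyproofness says that every agent receives a best element of her menu according to her report. We use it in this form throughout.

The menu of $i$ is *full* if it equals $O_i(N)$. An agent is a *dictator* if she receives a most preferred outcome at every profile.

## Dictatorship

Our main result is the following.

**Proposition 1.** *For $n\geq 3$, every strategyproof and RS-PO mechanism on a mixed domain has a dictator.*

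We first show that large menus persist when other agents change their reports. We then find a full menu in every market with three agents, and finally combine the submarkets of size three.

### Persistence of menus

This subsection uses only strategyproofness. Let $f$ be strategyproof on a mixed domain. Fix a set $S\subseteq N$ containing three distinct agents $a,b,c$, and fix the reports of all agents other than $a$ and $c$.

We write $R$ for a report of $a$ and $Q$ for a report of $c$. Let $g(R,Q)$ be the outcome of $a$, let $M(Q)$ be the menu of $a$, and let $K(R)$ be the menu of $c$. The two agents' outcomes are linked in two ways:

- $a$ has tenant $c$ exactly when $c$ receives house $a$;
- $a$ receives house $c$ exactly when $c$ has tenant $a$.

Call $Q$ *good* if $O_a(S)\subseteq M(Q)$. We use the following predominant reports of $a$, where $h,t\ne a$.

- $\langle o,o'\rangle$ ranks $o$ first and a different outcome $o'$ second. Such a report exists if $o$ and $o'$ share a house or a tenant. It also exists, with either type, if $o=(a,a)$.
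- $\mathrm{row}(h,t)$ is house-predominant. It ranks $(h,t)$ first, then the other outcomes with house $h$, and then $(a,a)$.
- $\mathrm{col}(h,t)$ is tenant-predominant. It ranks $(h,t)$ first, then the other outcomes with tenant $t$, and then $(a,a)$.

**Lemma 1.** *Let $Q\in D_c$. Suppose that for every predominant $R$ whose top outcome is in $O_a(S)$, the outcome $g(R,Q)$ has tenant $c$ if and only if that top outcome does. Then $Q$ is good.*

*Proof.* A report with top $(c,c)$ shows that $M(Q)$ contains an outcome $o$ with tenant $c$. The report $\langle (a,a),o\rangle$ yields one of its first two outcomes and does not yield tenant $c$. Hence $(a,a)\in M(Q)$.

Let $h\in S\setminus\{a\}$. The report $\mathrm{row}(h,c)$ yields house $h$ or the outcome $(a,a)$, and it yields tenant $c$. Hence $(h,c)\in M(Q)$. For $t\in S\setminus\{a,c\}$, the report $\langle(h,t),(h,c)\rangle$ now yields one of its first two outcomes and does not yield tenant $c$. Hence $(h,t)\in M(Q)$. ∎

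**Lemma 2.** *If some predominant report of $c$ is good, then every report in $D_c$ is good.*

*Proof.* By reversal, we may assume that the good report is house-predominant. We first show that all house-predominant reports are good.

With such a report, $c$ receives the best house that occurs in $K(R)$. For fixed $R$, whether this is house $a$ depends only on the set of houses she ranks above $a$. By Lemma 1, goodness is therefore preserved when she changes her tie-breaker or swaps two adjacent houses other than $a$. It remains to treat a swap of $a$ with an adjacent house.

Let $Q^+$ and $Q^-$ be house-predominant reports that differ only by such a swap, with house $a$ higher in $Q^+$. We may assume that their common tie-breaker ranks tenant $a$ last. Write $g^\pm(R)=g(R,Q^\pm)$ and $M^\pm=M(Q^\pm)$. For every $R$, either $c$ has the same outcome under both reports, or she receives house $a$ under $Q^+$ but not under $Q^-$. This gives our first observation.

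> $(*)$ Unless $g^+(R)$ has tenant $c$ and $g^-(R)$ does not, these two outcomes agree on whether the tenant is $c$ and on whether the house is $c$.

The second observation uses the fact that $c$ may also be tenant-predominant.

> $(**)$ Suppose that $g^+(R_1)=(c,c)$ and $g^+(R_2)=(b,c)$. Then there is a report $Q^*$ such that (i) $g(R_2,Q^*)$ has tenant $c$, and (ii) if $g(R_1,Q^*)$ has tenant $c$, then $g^-(R_1)$ has house $c$.

To prove it, note that the outcome of $c$ at $(R_2,Q^+)$ is $(a,t)$ for some $t\neq a$. Let $Q^*$ be tenant-predominant, with top outcome $(a,t)$ and with tenant $a$ last. Since $(a,t)\in K(R_2)$, statement (i) holds.

At $(R_1,Q^+)$, agent $c$ receives $(a,a)$ although her tie-breaker ranks $a$ last. So $(a,a)$ is the only outcome in $K(R_1)$ with house $a$. If $g(R_1,Q^*)$ has tenant $c$, then $c$ receives $(a,a)$ at $(R_1,Q^*)$ too. By the choice of $Q^*$, every outcome in $K(R_1)$ then has tenant $a$. This proves (ii).

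*Case 1: $Q^+$ is good.* Apply $(**)$ with $R_1=\mathrm{col}(c,c)$ and any predominant $R_2$ with top $(b,c)$. By (i), $M(Q^*)$ contains an outcome with tenant $c$. Since $R_1$ ranks these outcomes first, $g(R_1,Q^*)$ has tenant $c$. By (ii), the outcome $o=g^-(R_1)$ has house $c$.

For $R=\langle(a,a),o\rangle$ we have $g^+(R)=(a,a)$. By $(*)$, $g^-(R)\neq o$, so $(a,a)\in M^-$. Hence $R_1$ ranks $o$ above $(a,a)$, which means that $o$ has tenant $c$. Thus $(c,c)=o\in M^-$. The remaining outcomes follow from $(*)$.

- Let $h\in S\setminus\{a,c\}$ and $R=\langle(h,c),(c,c)\rangle$. Then $g^-(R)$ is one of these two outcomes, so it has tenant $c$. Since $g^+(R)=(h,c)$, its house is not $c$. Hence $(h,c)\in M^-$.
- Let $h\in S\setminus\{a\}$, $t\in S\setminus\{a,c\}$ and $R=\langle(h,t),(h,c)\rangle$. Since $g^+(R)=(h,t)$, the tenant in $g^-(R)$ is not $c$. Hence $(h,t)\in M^-$.

So $Q^-$ is good.

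*Case 2: $Q^-$ is good.* Applying $(*)$ to a report with top $(c,c)$ gives $(c,c)\in M^+$. Applying it to $\langle(h,c),(c,c)\rangle$ then gives $(h,c)\in M^+$ for every $h\in S\setminus\{a,c\}$.

Suppose that $(a,a)\notin M^+$. Let $R_1=\langle(a,a),(c,c)\rangle$ be tenant-predominant, and let $R_2=\langle(a,a),(b,c)\rangle$. Then $(**)$ applies. By (i), $M(Q^*)$ contains an outcome with tenant $c$ and does not contain $(a,a)$. Hence $g(R_1,Q^*)$ has tenant $c$. By (ii), $g^-(R_1)$ has house $c$. But $g^-(R_1)=(a,a)$ because $Q^-$ is good. This contradiction shows that $(a,a)\in M^+$.

Now let $t\in S\setminus\{a,c\}$.

- For $R=\mathrm{col}(c,t)$, the outcome $g^+(R)$ has tenant $t$ or equals $(a,a)$. Since $g^-(R)=(c,t)$, it has house $c$ by $(*)$. Hence $(c,t)\in M^+$.
- For $h\in S\setminus\{a,c\}$ and $R=\langle(h,t),(c,t)\rangle$, the outcome $g^+(R)$ is one of these two, so it has tenant $t$. Since $g^-(R)=(h,t)$, its house is not $c$ by $(*)$. Hence $(h,t)\in M^+$.

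So $Q^+$ is good. Adjacent swaps connect all orders of the houses, so all house-predominant reports are good.

Finally, take any $Q\in D_c$ and any predominant $R$ with top outcome in $O_a(S)$. Let $Q'$ be a house-predominant report that ranks first the outcome of $c$ at $(R,Q)$. Then $c$ has the same outcome at $(R,Q')$. Since $Q'$ is good, $g(R,Q)$ has tenant $c$ if and only if the top outcome of $R$ does. By Lemma 1, $Q$ is good. ∎

### Three agents

**Lemma 3.** *Let $n=3$, and let $f$ be strategyproof and RS-PO on the domain of all predominant reports. Then some agent has a full menu against some reports of the other two.*

*Proof.* Let $e$ be the allocation without trade, and let $x$ and $y$ be the two cycles of length three. Let $A$, $B$ and $C$ be the swaps in which agent $1$, $2$ and $3$, respectively, stays. We call $A$, $B$ and $C$ the *own letters* of these agents.

We name each agent's five outcomes by the letters $A,B,C,x,y$. Her own letter denotes staying, which also occurs under $e$. Each of her other four outcomes determines the allocation.

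The predominant orders of an agent, written from best to worst, are exactly the five-letter words with the following two properties.

- Her own letter is first, third or last.
- After her own letter is deleted, $x$ and $y$ occupy either the two ends or the two middle places.

For example, the orders of agent 1 arise by inserting $A$ into $CxyB$, $CyxB$, $BxyC$, $ByxC$, $xBCy$, $xCBy$, $yBCx$ and $yCBx$. Using renaming and reversal, we may permute the agents together with their own letters, and independently exchange $x$ and $y$.

We represent each word by the report whose tie-breaker ranks the agent herself first if staying is her top outcome, and last otherwise. It suffices to find a full menu when $f$ is restricted to these reports. For them, RS-PO has two consequences.

- **(U)** If an allocation gives everyone her top outcome, it is chosen. Indeed, a top outcome is best in both coordinates.
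- **(E)** If two agents both prefer their swap to staying, then $e$ is not chosen. Indeed, the swap improves both coordinates for both agents.

For $z\in\{x,y\}$, say that a pair of agents *forces* $z$ if $z$ is chosen whenever both rank it first.

*Step 1: some pair fails to force $x$ or fails to force $y$.* Suppose that every pair forces both. If the reports of agents 1 and 2 both begin with $Cz$, where $z\in\{x,y\}$, then the result is $C$ or $z$. To see this, start with both agents ranking $z$ first and switch them to these reports one at a time. Each has $C$ or $z$ in her menu when she switches.

We claim that
$$f(CyxBA,\;CyxAB,\;yABxC)=C.$$
Otherwise the result is $y$, and it remains $y$ when agent 3 switches to $yACBx$. As long as agents 1 and 2 rank $C$ first, (U) puts staying in the menu of agent 3, so the result cannot now be $x$. Switch agent 1 to $CxyBA$. Her menu contains $y$ but not $C$, so the result is $x$ or $y$, and hence $y$. For the same reason, it remains $y$ when agent 2 switches to $CxyAB$. But both reports now begin with $Cx$, contradicting the previous paragraph. This proves the claim.

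By the claim, the result at $(xCByA,\;CyxAB,\;yABxC)$ is $x$ or $C$. It is not $x$, because $\{2,3\}$ forces $y$ and agent 2 prefers $y$ to $x$. It is not $C$, because $\{1,3\}$ forces $x$ and agent 3 prefers $x$ to $C$. This contradiction completes Step 1.

By symmetry, assume that $\{2,3\}$ does not force $x$. Call the reports of agents 2 and 3 an *$x$-pair* if both rank $x$ first. If $x$ is chosen at one $x$-pair, it remains chosen when these agents switch, one at a time, to another. So for each report of agent 1, whether $x$ is chosen does not depend on the $x$-pair.

It follows that, against every $x$-pair, the menu of agent 1 contains an outcome other than $x$. By (U), it also contains $x$. Moreover, agent 1 can rank any of $A,B,C$ first with $x$ second. Hence whether $A$, $B$ or $C$ is in her menu does not depend on the $x$-pair.

*Step 2: $A$ is in the menu of agent 1.* Use the $x$-pair $(xACyB,\;xAByC)$. Let agent 1 submit a report $R$ that ranks $A$ first and has an element of her menu other than $x$ in its first two places. The result is not $x$.

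By (U), $f(R,\;AxyCB,\;AxyBC)=A$. Switch agents 2 and 3 from these reports to the $x$-pair, one at a time. Each has $A$ or $x$ in her menu when she switches, so the result remains in $\{A,x\}$. The final result is therefore $A$.

*Step 3: $B$ and $C$ are in the menu of agent 1.* Let
$$z=f(ByAxC,\;xCBAy,\;xBCAy).$$
By Step 2, $z\in\{B,y,A,e\}$. By (E) for agents 1 and 3, $z\neq e$. Suppose that $z\in\{A,y\}$, and switch agent 2 to $BxCAy$. The set of outcomes she ranks above $z$ is unchanged, so the result remains $z$. Now (U) puts $B$ in the menu of agent 3, who prefers it to $z$. This is a contradiction, so $z=B$. The argument for $C$ is symmetric.

*Step 4: $y$ is in the menu of agent 1 against the $x$-pair $(xCAyB,\;xBAyC)$.* Suppose not. By Step 3,
$$f(yBCxA,\;xCAyB,\;xBAyC)=B,\qquad f(yCBxA,\;xCAyB,\;xBAyC)=C.$$
In both profiles, switch agent 2 to $yCAxB$.

In the first profile she had her worst outcome, so staying is the only element of her menu. The new result is $B$ or $e$, and (E) for agents 1 and 3 excludes $e$. Thus $y$ is not in the menu of agent 1 against $(yCAxB,\;xBAyC)$.

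In the second profile the new result is $y$ or $C$, and we have just excluded $y$. So agent 3 receives her worst outcome. But agents 1 and 2 both rank $y$ first, so (U) puts $y$ in the menu of agent 3. This is a contradiction.

Hence agent 1 has a full menu against the $x$-pair of Step 4. ∎

### Any number of agents

Given a partition of $N$ into groups, call a predominant report *inward* if both of its orders rank the agent's own group above everyone else.

**Lemma 4.** *If all reports are inward, then every RS-PO allocation maps each group to itself and is RS-PO within each group.*

*Proof.* Let $p$ be RS-PO. Keep each assignment in which an agent receives a house from her own group, and undo all others. In each group, the number of agents without a house equals the number of free houses. Match them arbitrarily to obtain an allocation $q$.

Each agent's house is either unchanged or changes from outside her group to inside it. The same holds for her tenant. So nobody is worse off in either coordinate, and RS-PO gives $q=p$. For the second statement, a coordinatewise improvement within one group would also be one for $N$. ∎

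Lemma 4 lets us pass to submarkets. Let $f$ be strategyproof and RS-PO on a mixed domain. Let $S$ be one group of a partition, and fix inward reports for all agents outside $S$. Extend each predominant report for the market $S$ by appending $N\setminus S$, in a fixed order, to both of its orders. Applying $f$ then defines a mechanism $f_S$ on all predominant profiles of the market $S$. It is RS-PO by Lemma 4. It is strategyproof because extending a report preserves its order on $O_i(S)$.

*Proof of Proposition 1.* Fix a predominant profile $\sigma$ in which every agent ranks herself first in both orders. For a set $T$ of three agents, take the partition into $T$ and singletons, and let the agents outside $T$ report as in $\sigma$.

By Lemma 3 applied to $f_T$, some $a\in T$ has a menu under $f$ that contains $O_a(T)$, for some predominant reports of the other two members of $T$. By two applications of Lemma 2, her menu contains $O_a(T)$ whatever those two report. Choose such an agent for each $T$ and call her the *leader* of $T$.

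Say that $a$ *beats* $b\neq a$ if $a$ leads a triple containing $b$. Two agents cannot beat each other. Suppose that $a$ and $b$ did. Let $a$ rank the swap with $b$ first, and let everyone else report as in $\sigma$. Then $a$ obtains the swap, because she beats $b$. But $b$ stays, because she beats $a$.

We show by induction that every set of at least three agents has a member who beats all its other members. For a triple, this is its leader. Suppose that $a$ beats all other members of $S$, and add an agent $d$. If $a$ beats $d$, we are done. Otherwise, consider $\{a,b,d\}$ for any $b\in S\setminus\{a\}$. Its leader is not $a$, who does not beat $d$. It is not $b$, who does not beat $a$. So it is $d$, and hence $d$ beats every member of $S$.

Thus some agent $a$ beats everyone else in $N$. Nobody beats her, so she leads every triple that contains her. Every outcome of $a$ lies in $O_a(T)$ for one of these triples, so her menu against $\sigma_{-a}$ is full.

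Now change the reports of the other agents, one at a time, from $\sigma$ to arbitrary reports. By Lemma 2 with $S=N$, the menu of $a$ remains full. Hence $a$ is a dictator. ∎

## Individual Rationality

A dictator can impose a swap on any other agent. So under the assumptions of Proposition 1, only one agent can be promised in advance that she will never be harmed. We now determine how many agents must be harmed at the same time.

**Proposition 2.** *Let $n\geq3$, and let $f$ be strategyproof and RS-PO on a mixed domain. There is a profile of house-predominant reports at which $f$ harms at least $\lfloor 2n/3\rfloor$ agents and the allocation without trade is the only individually rational allocation.*

*Proof.* We use induction on $n$. Let $d$ be a dictator of $f$, and let $r\in\{1,2,3\}$ satisfy $r\equiv n \pmod 3$. Choose a set $G$ of $r$ agents containing $d$, and let $S=N\setminus G$.

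Give the members of $G$ house-predominant reports that rank $G$ above $S$ in both orders. Let the top outcome of $d$ be her outcome in a cycle through all of $G$. Let the other members of $G$ rank staying first. Whatever the agents in $S$ report, $d$ receives her top outcome. This outcome involves each of the other $r-1$ members of $G$, so all of them are harmed.

The size of $S$ is a multiple of three. If $S$ is nonempty, give its members the extensions of the reports that the induction hypothesis supplies for $f_S$. The number of harmed agents is then at least
$$(r-1)+\frac{2(n-r)}{3}=\left\lfloor \frac{2n}{3}\right\rfloor .$$

In an individually rational allocation, the members of $G\setminus\{d\}$ stay. Agent $d$ prefers her own house to every house in $S$, so she stays too. By induction, so does everyone in $S$. ∎

The harmed agents in this construction can be chosen to rank themselves first in both orders. Each then receives both a worse house and a worse tenant than by staying.

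To match the bound, we use a sequential dictatorship that gives priority to agents who can still stay.

> **Algorithm 1**
>
> **Input:** a weak order on $O_i(N)$ for each agent $i$.
>
> 1. Let $X$ be the set of all allocations.
> 2. While some agent has not been called:
>    - If some uncalled agent stays in some allocation in $X$, call the lowest-numbered such agent. Otherwise, call the lowest-numbered uncalled agent.
>    - Replace $X$ by the set of her most preferred allocations in $X$.
> 3. Return the lexicographically first allocation in $X$.

**Proposition 3.** *For arbitrary weak preferences, Algorithm 1 is strategyproof and Pareto optimal, and it harms at most $\lfloor 2n/3\rfloor$ agents at every profile.*

*Proof.* An agent's report affects neither the round in which she is called nor the set $X$ at the start of that round. Reporting truthfully gives her a best outcome available in that set. So the algorithm is strategyproof.

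Suppose that every agent weakly prefers $q$ to the returned allocation $p$. By induction on the rounds, $q$ is never removed from $X$. Hence every agent is indifferent between $q$ and $p$, and $p$ is Pareto optimal.

Now suppose that $k$ agents have been called, where $3k<n$. Membership in $X$ depends only on the outcomes of these agents. Take any $p\in X$. Some agent $j$ differs from $i$, $p(i)$ and $p^{-1}(i)$ for every called agent $i$. If $j$ does not already stay, let her stay and give house $p(j)$ to agent $p^{-1}(j)$. This changes only the outcomes of $j$, $p(j)$ and $p^{-1}(j)$, none of whom has been called. The resulting allocation is therefore in $X$.

So the next agent called is able to stay, and she is not harmed. This applies to the first $\lceil n/3\rceil$ agents called, and $n-\lceil n/3\rceil=\lfloor 2n/3\rfloor$. ∎

By Propositions 2 and 3, on every mixed domain with $n\geq 3$, the smallest worst-case number of harmed agents among strategyproof and efficient mechanisms is exactly $\lfloor 2n/3\rfloor$. The value is the same whether efficiency means Pareto optimality or RS-PO.

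## Limits of the Dictatorship Result

Proposition 1 needs three agents. With two agents and strict preferences, swapping exactly when both wish to swap is strategyproof, Pareto optimal and individually rational. Some efficiency requirement is also needed, since the mechanism that never trades is strategyproof. We now show that both predominant types are needed for every agent.

**Proposition 4.** *Let $n\ge3$. Suppose that agent 1 may submit only house-predominant reports, while every other agent may report any strict order on her outcomes. Then there is a strategyproof and Pareto optimal mechanism without a dictator.*

*Proof.* Agent 1 takes her most preferred house. Whenever the house just taken belongs to an agent $j\ne1$, the tenant of $j$ is now known, and $j$ takes the untaken house she most prefers given that tenant. This continues until house 1 is taken, which closes a cycle. The remaining agents, if any, run Algorithm 1 among themselves.

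The allocation depends on the report of agent 1 only through her top house, which she receives. A misreport therefore either changes nothing or gives her a worse house. Any other agent cannot affect whether the chain reaches her. If it does, she cannot affect her tenant or the set of untaken houses, and she receives her best available outcome. If it does not, Proposition 3 applies. So the mechanism is strategyproof.

Consider an allocation that makes nobody worse off. It gives agent 1 the same house. The next agent on the cycle then has the same tenant and one of the houses she chose from. By strictness, she has the same house. Continuing in this way, the whole cycle is unchanged. By Proposition 3, none of the remaining agents is strictly better off. So the mechanism is Pareto optimal.

An agent $j\neq1$ is not a dictator, because agent 1 may take her house when she wishes to stay. Agent 1 is not a dictator either. If her top outcome is $(2,3)$ and that of agent 2 is $(1,1)$, then she receives $(2,2)$. ∎

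## Conclusions

Each of the two predominant domains admits a strategyproof and Pareto optimal mechanism that harms nobody. With at least three agents, allowing every agent to choose between the two types forces a dictator, even if efficiency is weakened to RS-PO. The best guarantee for a deterministic mechanism is then that $\lceil n/3\rceil$ agents are unharmed.

Several questions remain. We have not characterized how a mechanism may treat the other agents once the dictator has chosen. We also do not know whether RS-PO can be replaced in Proposition 1 by unanimity, or by the pair efficiency used by Klaus (2025). Finally, what is the smallest worst-case expected fraction of harmed agents for a strategyproof and ex post efficient randomized mechanism?
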